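# Finite time output consensus from rest for SISO linear systems: A time-invariant approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear time-invariant feedback cannot make continuous time agents meet at a prescribed time from all initial states. We ask whether it can do so when the agents start at rest. For identical, controllable, single-input single-output (SISO) agents that can rest at every output value, we give a necessary and sufficient condition for constant gains on relative outputs to achieve this on a given connected graph. The condition depends on the graph only through the parity of the number of agents. If the relative degree is at least two, spring couplings along a spanning tree always suffice, with gains polynomial in the number of agents and the ratio of their cost weights. This follows from a quantitative inverse eigenvalue theorem for trees with prescribed masses. For relative degree two the control energy is within a polynomial factor of the topology free optimum. For higher relative degree every constant gain solution loses a factor exponential in the diameter.

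## 1 Introduction

The subject of this paper is the rendezvous problem for identical linear agents, whose outputs must agree at a prescribed time $T$. Thunberg and Hu (2015) found the solution of least control energy. It is time-varying, it uses the complete graph, and in general it needs relative states. They also proved that if the kernel of the output matrix $C$ is invariant under the system matrix $A$, then no locally Lipschitz, time-invariant feedback of relative outputs that vanishes at consensus can produce a rendezvous.

It is natural to ask what happens when the invariance fails. If all initial states are allowed, nothing changes, since a Lipschitz flow is locally a homeomorphism. The same paper, however, singles out the agents that start at rest, $x_i(0)\in\ker A$, and shows that the optimal law brings them to their weighted centroid. For these states there is room for a converse. Two masses that are joined by a spring and released from rest meet after a quarter period, whatever their initial distance. This is the principle behind Huygens' tautochrone. We ask for which agents and graphs a whole network can behave in this way.

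Known continuous time designs obtain finite time convergence from non-Lipschitz feedback (Cortés 2006, Wang and Xiao 2010), from time-varying gains, or from such gains combined with delays (Zhang and Fridman 2026). In discrete time one can use a sequence of weight matrices (Hendrickx et al. 2014). Zhang and Hu (2016) study the energy of constant gains on a given graph, for asymptotic consensus. In mechanics, chains with prescribed or commensurate spectra are obtained by designing both the masses and the springs (Gladwell et al. 2014, Vaia 2020). In our problem the graph and the masses are given.

We treat controllable SISO agents with $\ker A\not\subset\ker C$. We show that an odd number of such agents can meet from rest under constant gains, on any connected graph, if and only if $\ker C$ is not $A$-invariant. For an even number, a certain entire function must in addition have a real zero. This is automatic when $CB=0$, but it fails already for a two-compartment model.

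When $CB=0$, polynomially bounded spring couplings make the agents meet at the same point as the optimal law. The worst-case ratio of their energy to the optimum is polynomial for relative degree two. For higher relative degree, the ratio is at least exponential in the diameter for every constant gain solution. For double integrators the best ratio is $\pi^4/96\approx1.015$ on the complete graph, and it is of order $N^4$ on a path of $N$ equally weighted agents.

The main technical contribution is an inverse eigenvalue theorem. For every tree with prescribed masses, the attainable vectors of natural frequencies contain a box of inverse polynomial relative size. The closest work we know is that of Fallat et al. (2024). For equal masses, they determine the attainable spectra of stars and complete graphs, and they obtain a simple spectrum on any connected graph by adding ever weaker edges, without bounds on the weights. We also use weak edges, but add them in groups along a centroid decomposition and control their effect by a trace inequality. The use of topological degree in inverse eigenvalue problems is classical (Friedland 1977).

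## 2 Preliminaries

There are $N\ge2$ agents

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,$$

with $x_i\in\mathbb R^n$ and scalar $u_i,y_i$. Throughout, **$(A,B)$ is controllable and $\ker A\not\subset\ker C$**. Then $\ker A$ is spanned by a vector $v$ with $Cv=1$, and an agent at rest has the state $y_iv$.

Let $G(s)=C(sI-A)^{-1}B$ have relative degree $r$. We rescale the input, possibly by a negative number, so that $CA^{r-1}B=1$. Invariance of $\ker C$ means that $CA$ is a multiple of $C$, and the multiple is zero since $Av=0$. By controllability,

$$\ker C\text{ is }A\text{-invariant}\iff CA=0\iff G(s)=1/s. \tag{1}$$

The time $T>0$ is fixed. The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $(A,B,C,T)$.

Agent $i$ has a cost weight $a_i>0$, also called its mass. We normalize $\min_i a_i=1$ and put

$$M=\sum_i a_i,\qquad \|y\|^2=\sum_i a_i|y_i|^2,\qquad y_c=\frac1M\sum_i a_iy_i .$$

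For equal weights, $M=N$.

The agents are the vertices of a connected undirected graph with diameter $D$ and radius $\varrho\ge D/2$. A real matrix $L$ is *admissible* if $L\mathbf 1=0$ and $L_{ij}=0$ for distinct non-adjacent $i,j$. The law $u=-Ly$ then reads

$$u_i=\sum_{j\sim i}k_{ij}(y_j-y_i),$$

with arbitrary real gains $k_{ij}$. We write $\bar L$ for the map induced on $\mathbb R^N/\operatorname{span}\mathbf 1$.

The law is a *spring law* if $k_{ij}=c_{ij}/a_i$ with stiffnesses $c_{ij}=c_{ji}\ge0$. In that case $L$ is self-adjoint for $\|\cdot\|$ and $\sum_i a_iu_i=0$, so $y_c$ is constant when the agents start at rest.

The following real entire functions of $\lambda$ are central:

$$\phi_\lambda(t)=Ce^{(A-\lambda BC)t}v,\qquad f(\lambda)=\phi_\lambda(T).$$

Note that $f(0)=1$.

**Lemma 1.** *There is a real $\gamma$ such that, for large complex $\lambda$ and uniformly in $t\in[0,T]$,*

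$$\phi_\lambda(t)=\frac{e^{\gamma t}}{r}\sum_{z^r=-\lambda}e^{zt}\bigl(1+O(|z|^{-1})\bigr)+\Theta(t,1/\lambda), \tag{2}$$

*where $\Theta(t,\epsilon)$ is analytic in $\epsilon$ near $0$ and is $O(|\epsilon|)$.*

*Proof:* Put $H=1/G$. The Laplace transform of $\phi_\lambda$ is $H(s)/(s(H(s)+\lambda))$. Choose a circle $\Gamma$ that encloses $0$ and the poles of $H$, and outside which the branch $H^{1/r}\sim s$ is univalent. Its inverse has the form $\psi(z)=z+\gamma+O(1/z)$ with $\gamma$ real.

For large $\lambda$, the poles of the transform outside $\Gamma$ are the simple poles $s=\psi(z)$ with $z^r=-\lambda$. Hence

$$\phi_\lambda(t)=\sum_{s=\psi(z),\ z^r=-\lambda}\frac{H(s)}{sH'(s)}e^{st}+\frac1{2\pi i}\oint_\Gamma\frac{H(s)e^{st}}{s(H(s)+\lambda)}\,ds. \tag{3}$$

The last term is $\Theta$, and $H/(sH')=1/r+O(1/s)$. ∎

**Lemma 2.**

1. *The function $f$ has $\lesssim X^{1/r}$ zeros in $|\lambda|\le X$, counted with multiplicity.*
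2. *If $r\ge2$, there is $\ell>0$ such that every open interval of length $\ell$ in $(0,\infty)$ contains a point $\xi$ with $f(\xi^r)=0$.*
3. *If $r=1$, then $f$ has finitely many real zeros. It has no zeros if $G=1/s$, and infinitely many otherwise.*

*Proof:* By (2), $|f(\lambda)|\lesssim\exp(T|\lambda|^{1/r})$. Jensen's formula and $f(0)=1$ give part 1. Part 2 follows from the sign changes of

$$f(\xi^r)=\tfrac2r\,e^{\gamma T+\xi T\cos(\pi/r)}\bigl(\cos(\xi T\sin(\pi/r))+O(1/\xi)\bigr).$$

Let $r=1$. By (2), $f(\lambda)e^{\lambda T}\to e^{\gamma T}$ as $\lambda\to-\infty$. As $\lambda\to+\infty$, the first term of (2) is nonzero and exponentially small, while $\Theta(T,1/\lambda)$ either vanishes identically or is asymptotic to a nonzero multiple of a power of $\lambda$. So there are finitely many real zeros.

Suppose that $f$ has finitely many zeros in $\mathbb C$. By Hadamard's theorem it is a polynomial times an exponential, and the limit at $-\infty$ forces $f(\lambda)=e^{(\gamma-\lambda)T}$. The behaviour at $+\infty$ then forces $\Theta(T,\cdot)\equiv0$. Putting $\lambda=-H(s)$ in (3), we obtain

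$$\frac{H(s)}{sH'(s)}=e^{T(H(s)-s+\gamma)}$$

for large $s$, and hence identically. The left side is rational, whereas the right side has an essential singularity at every finite pole of $H$. Thus $H$ is a polynomial, that is, $H=s-\gamma$, and the identity gives $\gamma=0$. Conversely, $G=1/s$ gives $f=e^{-\lambda T}$. ∎

We also use four standard properties of the Brouwer degree on bounded open sets (Deimling 1985, Chapter 1). A value over which the degree is nonzero is attained. The degree is unchanged by homotopies that avoid the value on the boundary. It is unchanged by restriction to an open subset containing all preimages of the value. It is multiplicative for product maps.

## 3 Finite time consensus

**Problem 1.** *Find an admissible $L$ such that $u=-Ly$ gives $y_1(T)=\dots=y_N(T)$ whenever $x_i(0)\in\ker A$ for all $i$.*

As in Thunberg and Hu (2015), nothing is required after time $T$. The gains may depend on the graph, the dynamics and $T$, but not on the initial outputs.

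**Lemma 3.** *An admissible $L$ solves Problem 1 if and only if $f(\bar L)=0$, that is, if and only if every root of the minimal polynomial of $\bar L$ is a zero of $f$ of at least the same multiplicity. For a solution, this polynomial has degree at least $\varrho$.*

*Proof:* The closed loop matrix is $I\otimes A-L\otimes BC$, and $x(0)=y(0)\otimes v$. Expanding the exponential in powers of $L$ gives $y(t)=\phi_L(t)y(0)$. In particular $y(T)=f(L)y(0)$, which proves the first statement.

Let $p$ be the minimal polynomial of $\bar L$ for a solution. Then $p(L)=\mathbf 1w^\top$ for some $w$, and $w^\top\mathbf 1=p(0)\ne0$ because $f(0)\ne0$. So some column $j$ of $p(L)$ has no zero entry. Every vertex is then within distance $\deg p$ of $j$. ∎

**Theorem 1.** *Under the standing assumptions, Problem 1 is solvable on a given connected graph if and only if*

1. *$\ker C$ is not $A$-invariant, and*
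2. *$N$ is odd or $f$ has a real zero.*

*Both conditions hold when $CB=0$.*

The second condition is a real restriction. Consider the two-compartment agents

$$A=\begin{bmatrix}-1&1\\1&-1\end{bmatrix},\qquad B=C^\top=\begin{bmatrix}1\\0\end{bmatrix},\qquad v=\begin{bmatrix}1\\1\end{bmatrix}.$$

For real $\lambda$, the matrix $A-\lambda BC$ has positive off-diagonal entries, so $f(\lambda)>0$. Hence, for every $T$, an odd number of these agents can meet on any connected graph, while an even number cannot meet even on the complete graph.

*Proof of Theorem 1:* If $\ker C$ is invariant, then $f$ has no zeros by (1) and Lemma 2. If $N$ is even, then $\bar L$ acts on a real space of odd dimension and has a real eigenvalue. Necessity thus follows from Lemma 3. For $r\ge2$, the conditions hold by (1) and Lemma 2, and a solution is constructed in Theorem 2 below.

It remains to prove sufficiency for $r=1$. We may assume that the graph is a tree. By Lemma 2, $f$ has nonreal zeros $\zeta_j\to\infty$, and we may assume that $\zeta_j/|\zeta_j|\to\zeta$. Let $\chi(L)$ be the characteristic polynomial of $\bar L$. We prove the following claim by induction in steps of two:

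> There is an admissible $L$ such that the roots of $\chi(L)$ are distinct zeros of $f$, and $\chi$, as a map from admissible matrices to real monic polynomials of degree $N-1$, is a submersion at $L$.

For $N=1$ the claim is trivial. For $N=2$ we have $\chi=\lambda-k_{12}-k_{21}$, and we use the real zero.

Let $N\ge3$, and number the vertices so that $2$ and $3$ are neighbours of $1$. Contract these three vertices to one, and let $L_0'$ satisfy the claim for the smaller tree. For a real monic quadratic $q$ near $q_*=(\lambda-\zeta)(\lambda-\bar\zeta)$, define $F_q$ by the law

$$u_1=q(2)(y_2-y_1)-q(3)(y_3-y_1),\quad u_2=2(y_1-y_2),\quad u_3=3(y_1-y_3),$$

with all other inputs zero. Its $3\times3$ block has characteristic polynomial $\lambda q(\lambda)$ and left null vector

$$w=\bigl(6,\ 3q(2),\ -2q(3)\bigr)/q(0).$$

The entries of $w$ sum to one. They are nonzero, since the roots of $q$ are near the unit circle.

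Let $E:\mathbb R^{N-2}\to\mathbb R^N$ copy the contracted coordinate to the three vertices, and let $\Pi_q:\mathbb R^N\to\mathbb R^{N-2}$ average those three coordinates with the weights $w$. Both maps keep the other coordinates. Then $F_qE=0$, $\Pi_qF_q=0$ and $\Pi_qE=I$.

An admissible $L'$ on the smaller tree lifts to a matrix $\tilde L$ on the original tree: copy its gains edge by edge, and divide the gains used by vertex $i\in\{1,2,3\}$ by $w_i$. This gives $\Pi_q\tilde LE=L'$. Put

$$L=\epsilon^{-1}F_q+\tilde L .$$

The Riesz projections split $F_q+\epsilon\tilde L$ into two blocks that are analytic in $(\epsilon,L',q)$ near $(0,L_0',q_*)$. At $\epsilon=0$, one block has characteristic polynomial $q$. The other vanishes there and has $\epsilon$-derivative $\Pi_q\tilde LE=L'$ (Kato 1995, Chapter II). The eigenvalue $0$ belonging to $\mathbf 1$ lies in this second block. Therefore

$$\chi(L)(\lambda)=\chi_\epsilon(\lambda)\cdot\epsilon^{-2}q_\epsilon(\epsilon\lambda),$$

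where the real monic polynomials $(\chi_\epsilon,q_\epsilon)$ are analytic in $(\epsilon,L',q)$ and equal $(\chi(L'),q)$ at $\epsilon=0$.

At $\epsilon=0$, the map $(L',q)\mapsto(\chi_\epsilon,q_\epsilon)$ is a submersion at $(L_0',q_*)$. Take $\epsilon=1/|\zeta_j|$ with $j$ large. By the implicit function theorem, there is a nearby point $(L',q)$ at which the map is still a submersion, $\chi_\epsilon=\chi(L_0')$, and $q_\epsilon$ has the roots $\epsilon\zeta_j$ and $\epsilon\bar\zeta_j$.

The roots of $\chi(L)$ are now the old roots together with $\zeta_j$ and $\bar\zeta_j$, and they are distinct. Multiplication of coprime monic polynomials is a local diffeomorphism, so $\chi$ is a submersion at $L$. This proves the claim, and Lemma 3 completes the proof. ∎

## 4 Spring laws with polynomially bounded gains

The construction above gives no bound on the gains and no control of the meeting point. For $r\ge2$ we obtain both.

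**Theorem 2.** *There is an absolute constant $\beta$ with the following property. If $r\ge2$, then for every connected graph and all weights, Problem 1 is solved by a spring law whose eigenvalues and gains are $\lesssim M^{r\beta}$. The agents meet at $y_c(0)$. If $r=1$, a spring law can solve Problem 1 only when $D\lesssim1$.*

For a tree with positive stiffnesses $c$, put

$$\mathcal E(x)=\sum_{\text{edges }ij}c_{ij}(x_i-x_j)^2 .$$

The eigenvalues of $L$ are those of $\mathcal E$ relative to $\|\cdot\|^2$. We write them as $0=\omega_0^2<\omega_1^2\le\dots\le\omega_{N-1}^2$ and call $\omega(c)=(\omega_1,\dots,\omega_{N-1})$ the frequencies. A *$\delta$-box* is a product of disjoint open intervals $I_1<\dots<I_{N-1}$ in $(\delta,1)$, each of length at least $\delta$.

**Theorem 3.** *There is an absolute constant $\beta$ such that, for every tree with $N\ge2$ vertices, masses $a_i\ge1$ and total mass $M$, the range of $\omega$ contains an $M^{-\beta}$-box.*

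We make no attempt to optimize $\beta$.

*Proof of Theorem 2, given Theorem 3:* Let $r\ge2$ and $\delta=M^{-\beta}$, and apply Theorem 3 to a spanning tree. Multiplying the stiffnesses by $\Lambda^2$ replaces $I_k$ by $\Lambda I_k$. The image of this interval under $\omega\mapsto\omega^{2/r}$ has length at least $(2/r)\Lambda^{2/r}\delta$, which equals $\ell$ when $\Lambda^2=(r\ell/(2\delta))^r$.

By Lemma 2, each $\Lambda I_k$ then contains a frequency whose square is a zero of $f$. We realize these frequencies and apply Lemma 3. Every gain is at most a diagonal entry of $L$, and hence at most $\Lambda^2$. The meeting point is $y_c(0)$ since $y_c$ is constant.

For $r=1$, a spring law has real spectrum, so Lemma 3 bounds $\varrho$ by the finite number of real zeros of $f$. ∎

We prove Theorem 3 by induction on a stronger statement. Let $\Omega$ be open with compact closure in $(0,\infty)^{N-1}$. We say that $\Omega$ *covers* a box $Q$ if $\omega(\Omega)\subset Q$, $\omega(\partial\Omega)\cap Q=\emptyset$, and $\omega$ has nonzero degree on $\Omega$ over the points of $Q$. If only the last two conditions hold, then $\Omega\cap\omega^{-1}(Q)$ covers $Q$. In particular, we can always pass to a smaller box.

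A tree of mass $M$ is *$\delta$-tunable* if some $\Omega$ covers a $\delta$-box and

$$\max_i x_i^2\le\frac{\sqrt{\mathcal E(x)}\,\|x\|}{M\delta}\qquad\text{for all }c\in\Omega\text{ and all }x\text{ with }\sum_i a_ix_i=0. \tag{4}$$

The property persists when $\delta$ decreases. A single vertex is regarded as $\delta$-tunable for all $\delta\le1$. Inequality (4) says that a vertex value is small at low frequencies in a heavy tree. It allows us to join trees at a loss that depends on their mass ratios, but not on their sizes.

**Lemma 4.** *There is an absolute constant $\beta_1\ge1$ such that, for every star of mass $M$ with $d\ge1$ leaves and all masses at least $M/K$, some $\Omega$ covers a $K^{-\beta_1}$-box.*

*Proof:* Note that $K\ge2$. Let the centre have mass $m_0$, and let the leaves have masses $m_1\le\dots\le m_d$ and stiffnesses $c_1,\dots,c_d$. Put $t_i=m_i/c_i$ and $t_0=0$. If $t_1<\dots<t_d$, the function

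$$g(\tau)=m_0+\sum_{i=1}^d\frac{m_i\tau}{\tau-t_i}$$

decreases on each interval $(t_{k-1},t_k)$ and has exactly one zero $\tau_k$ there. The vector with $x_0=1$ and $x_i=\tau_k/(\tau_k-t_i)$ is an eigenvector with eigenvalue $1/\tau_k$. So the frequencies are the numbers $\tau_k^{-1/2}$. (For equal masses, compare Fallat et al. 2024, Theorem 2.6.) Implicit differentiation gives

$$\frac{\partial\log\tau_k}{\partial\log t_i}=\frac{w_i}{\sum_{j=1}^dw_j},\qquad w_i=\frac{m_i\tau_kt_i}{(\tau_k-t_i)^2}. \tag{5}$$

We show that this stochastic matrix is diagonally dominant at the point $t_i=S_i^8$, where $S_i=m_1+\dots+m_i$ and $S_0=0$. Fix $k$. By homogeneity we may scale so that $S_k=1$. Put $q=S_{k-1}$, so that $m_k=1-q\ge1/K$.

**Step 1: $\tau_k>q^2$.** This is clear for $k=1$. For $k\ge2$, comparison of sums with integrals gives

$$g(q^2)\ge q-\frac{q^2}{1+q}+\int_0^q\frac{s^8\,ds}{q^2-s^8}-\int_1^\infty\frac{q^2\,ds}{s^8-q^2}.$$

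Put $\sigma=q^{1/4}$, and substitute $s=\sigma x$ in the first integral and $s=\sigma/x$ in the second. The second integral minus the first becomes

$$\sigma\int_0^\sigma\frac{x^6-x^8}{1-x^8}\,dx+\sigma\int_{\sigma^3}^\sigma\frac{x^8\,dx}{1-x^8}\le\frac{\sigma^8}7+\frac{\sigma^{10}}{(1+\sigma^2)(1+\sigma^4)}\le\frac q7+\frac q4 .$$

Hence $g(q^2)\ge q(1-\frac12-\frac17-\frac14)>0$, as required.

**Step 2: dominance.** Write $\tau=\tau_k$ and $h(s)=\tau s^8/(\tau-s^8)^2$, so that $w_i=m_ih(S_i)$. Step 1 gives $1-\tau\le2m_k$, and thus $w_k\ge\tau/(2(1-\tau))$.

The function $h$ decreases on $[1,\infty)$. Integrating by parts and using $s^8-\tau\ge(1-\tau)s^8$, we get

$$\sum_{i>k}w_i\le\int_1^\infty h=\frac\tau8\Bigl(\frac1{1-\tau}+\int_1^\infty\frac{ds}{s^8-\tau}\Bigr)\le\frac{\tau}{7(1-\tau)}\le\frac27w_k .$$

On $[0,q]$ the function $h$ increases. Since the leaf masses increase and $q^8/\tau\le\tau^3$,

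$$\sum_{i<k}w_i\le m_kh(q)+\int_0^qh\le\frac{m_k\tau^3}{(1-\tau^3)^2}+\frac{\tau^3}{8(1-\tau^3)}\le\frac{w_k}9+\frac{w_k}{12}.$$

Altogether, $\sum_{i\ne k}w_i<w_k/2$.

**Step 3: a neighbourhood of polynomial size.** For $i<k$ we have $t_i/\tau\le q\le1-1/K$. The equation $g(\tau)=0$ therefore gives $\tau/(1-\tau)\le K\sum_{j=0}^d m_j/m_k\le K^2$. Consequently,

$$|\log(\tau_k/t_i)|\ge\eta:=1/(2K^2)\qquad(1\le i,k\le d).$$

Let each $\log t_i$ vary by at most $\epsilon=\eta/1000$. The $t_i$ stay ordered, and by (5) each $\log\tau_k$ varies by at most $\epsilon$. Since $w_i=m_i/\bigl(4\sinh^2(\tfrac12\log(\tau_k/t_i))\bigr)$, each $\log w_i$ varies by at most $2\epsilon\cdot5/\eta=0.01$. Thus $\sum_{i\ne k}w_i\le\frac35w_k$ on this cube, and the Jacobian (5) is within $3/4$ of the identity in the maximum row sum norm.

On the cube, the map $\log t\mapsto\log\tau$ therefore differs from a translation by at most $3\epsilon/4$. It has degree one over the open cube of radius $\epsilon/4$ around its central value, and the sides of that cube are disjoint intervals.

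Finally, at the central point $t_d/t_1\le K^8$, and $g(\tau_1)=0$ gives $t_1/\tau_1\le K+1$. So the ratios of the frequencies are at most $K^{O(1)}$, and the intervals have relative lengths at least $K^{-O(1)}$. A common scaling of the stiffnesses gives the required box. ∎

**Lemma 5.** *There is an absolute constant $\beta_2$ with the following property. Let a tree of mass $M$ be partitioned into subtrees $\mathcal T_0,\dots,\mathcal T_d$, $d\ge1$, where each $\mathcal T_i$ with $i\ge1$ is joined to $\mathcal T_0$ by an edge. If every piece has mass $m_i\ge M/K$ and is $\delta$-tunable, where $\delta\le1$, then the tree is $K^{-\beta_2}\delta$-tunable.*

*Proof:*

**Step 1: a decoupled model.** Shrink the intervals of all pieces to length $\delta$. Each then meets at most $2d<2K$ of the others. Each also contains at least $2K$ open cells of a fixed grid with mesh $\delta/(3K)$. Choosing cells greedily, we shrink all the intervals to distinct cells.

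Apply Lemma 4 to the star with masses $m_0,\dots,m_d$, and put

$$\kappa=K^{-\beta_1},\qquad\epsilon=\kappa\delta/16 .$$

Multiply the stiffnesses of the star by $\epsilon^2$ and use them on the connecting edges. The star frequencies now lie below $\epsilon$, and those of the pieces lie above $\delta$.

Let $\Omega$ be the product of all the covering sets. Let $\nu(c)$ list the frequencies of the star and of the separate pieces in increasing order. This is a product map followed by a fixed permutation. Hence, with $\nu$ in place of $\omega$, the set $\Omega$ covers an $\epsilon\kappa$-box $Q$.

**Step 2: comparison with the true frequencies.** We show that

$$|\omega_k-\nu_k|\le4\epsilon^2/\delta=\epsilon\kappa/4 \tag{6}$$

on $\Omega$, and hence on its closure.

Write $\mathcal E=\mathcal E_0+\mathcal E_1$, where $\mathcal E_1$ contains the connecting edges. Let $P$ replace a vector by its weighted mean on each piece, and put $z=x-Px$. Then

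$$\mathcal E_1(Px)\le\epsilon^2\|Px\|^2,\qquad\|z\|\le\sqrt{\mathcal E_0(x)}/\delta .$$

The first inequality, applied to the indicator of $\mathcal T_i$, shows that the connecting edges at $\mathcal T_i$ have total stiffness at most $\epsilon^2m_i$. By (4) for the pieces and the Cauchy–Schwarz inequality,

$$\mathcal E_1(z)\le2\epsilon^2\sum_im_i\max_{j\in\mathcal T_i}z_j^2\le\frac{2\epsilon^2}\delta\sqrt{\mathcal E_0(x)}\,\|z\|. \tag{7}$$

Let $k>d$. Then $\nu_k^2\ge\delta^2$ is the eigenvalue of $\mathcal E_0$ with index $k$. For unit vectors, (7) gives

$$\mathcal E_0\le\mathcal E\le\mathcal E_0+2\epsilon^2+4\epsilon^2\sqrt{\mathcal E_0}/\delta .$$

By the min-max principle, $\nu_k^2\le\omega_k^2\le\nu_k^2+6\epsilon^2\nu_k/\delta$, which implies (6).

Let $k\le d$, and put $\theta=\epsilon/\delta\le1/4$. Restriction to the range of $P$ gives $\omega_k\le\nu_k\le\epsilon$. Let $x$ be a unit vector in the span of the eigenvectors with indices $0,\dots,k$. Then $\|z\|\le\theta$, so $\|Px\|\ge1-\theta$ and $P$ is injective on this span. By (7),

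$$\sqrt{\mathcal E_1(Px)}\le\sqrt{\mathcal E_1(x)}+\sqrt{\mathcal E_1(z)}\le(1+2\theta)\omega_k .$$

The min-max principle for the star yields $\nu_k\le\omega_k(1+2\theta)/(1-\theta)\le(1+4\theta)\omega_k$. This proves (6).

**Step 3: conclusion.** Remove a length $\epsilon\kappa/4$ from both ends of each side of $Q$, and call the resulting open box $Q'$. By (6), the straight line homotopy from $\nu$ to $\omega$ avoids $Q'$ on $\partial\Omega$. So a subset of $\Omega$ covers the $(\epsilon\kappa/2)$-box $Q'$, and on this subset $\omega_1\ge\epsilon\kappa$.

If $x$ has weighted mean zero, then for every vertex $j$,

$$z_j^2\le\frac K{M\delta}\sqrt{\mathcal E(x)}\,\|x\|,\qquad (Px)_j^2\le\frac KM\|x\|^2\le\frac K{M\epsilon\kappa}\sqrt{\mathcal E(x)}\,\|x\| .$$

Thus (4) holds with $\delta$ replaced by $\epsilon\kappa/(4K)=\kappa^2\delta/(64K)$. Since $K\ge2$, we can take $\beta_2=2\beta_1+7$. ∎

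*Proof of Theorem 3:* For a tree with at least one edge, let $s$ be the maximum, over all edges, of the mass of the lighter side. Put $\Phi=Ms$, and put $\Phi=1$ for a single vertex. We show by induction on the number of vertices that every tree is $\Phi^{-4\beta_2}$-tunable. Since $\Phi\le M^2$, this gives the theorem with $\beta=8\beta_2$.

Let $R=M/s\ge2$, so that $\Phi/R=s^2\ge1$. Choose a centroid, that is, a vertex whose removal leaves branches of mass at most $M/2$. The heaviest branch has mass $s$. Cut off all branches of mass at least $s/R$, and call the remainder $\mathcal T_0$. There are two cases.

- If $\mathcal T_0$ has mass at least $s/R$, we keep it. Each of its edges has a side of mass below $s/R$, so $\Phi(\mathcal T_0)\le\Phi/R$.
- Otherwise we return one of the branches to $\mathcal T_0$. Its mass is then between $s/R$ and $3s/2<M$. So some branch remains cut off, and $\Phi(\mathcal T_0)\le\frac12(3s/2)^2=9\Phi/(8R)$.

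Every branch that is cut off has $\Phi(\mathcal T_i)\le s^2$. Thus every piece has mass at least $M/R^2$ and satisfies $\Phi(\mathcal T_i)\le9\Phi/(8R)\le\Phi/\sqrt R$. By induction, the pieces are $R^{2\beta_2}\Phi^{-4\beta_2}$-tunable. Lemma 5 with $K=R^2$ finishes the proof. ∎

## 5 Extension to the minimum energy problem

We now compare constant gains with the topology free optimum. Let

$$J=\int_0^T\sum_i a_iu_i^2\,dt,\qquad W=\int_0^T(Ce^{At}B)^2\,dt .$$

By Thunberg and Hu (2015, Section 3), the least value of $J$ among all controls that produce a rendezvous from rest is

$$J^*=W^{-1}\|y(0)-y_c(0)\mathbf 1\|^2 .$$

For a solution $L$ of Problem 1, let $\rho(L)$ be the smallest number such that $J\le\rho(L)J^*$ for all initial states at rest.

**Problem 2.** *Determine how small $\rho(L)$ can be among the solutions of Problem 1.*

**Theorem 4.** *The following hold for every connected graph and all weights.*

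1. *If $r=2$, every solution of Problem 1 has $\rho(L)\gtrsim D^4$, and the spring law of Theorem 2 has $\rho(L)\lesssim M^{4\beta}$.*
2. *If $r\ge3$, every solution of Problem 1 has $\rho(L)\gtrsim e^{\alpha D}$, where $\alpha>0$ depends only on $(A,B,C,T)$.*

Thus, among agents with $CB=0$, a polynomial loss on all graphs is attainable exactly when $CAB\ne0$.

*Proof:* Put $J_\lambda=|\lambda|^2\int_0^T|\phi_\lambda(t)|^2dt$. For a solution, each eigenvalue $\lambda$ of $\bar L$ is a zero of $f$ and an eigenvalue of $L$. If $\xi$ is a corresponding eigenvector, the initial output $\xi$ produces $u=-\lambda\phi_\lambda(t)\xi$. Adding the costs for the real and imaginary parts of $\xi$ gives

$$\rho(L)\ge W\max_{\lambda\in\operatorname{spec}\bar L}J_\lambda . \tag{8}$$

For a spring law equality holds, since there is an orthogonal basis of eigenvectors. By Lemmas 2 and 3, some eigenvalue satisfies $|\lambda|\gtrsim D^r$. It remains to estimate $J_\lambda$ at the large zeros of $f$, since the finitely many others only affect the constants.

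Let $r=2$, and write $-\lambda=z^2$ with $z=\sigma+i\tau$ and $\sigma\ge0$. By (2),

$$\phi_\lambda(t)=e^{\gamma t}\cosh zt+O(e^{\sigma t}/|z|),\qquad 2|\cosh zt|^2=\cosh2\sigma t+\cos2\tau t .$$

When $|z|$ is large, either $\sigma$ or $|\tau|$ is large, and so $|\int_0^T\cos2\tau t\,dt|\le\frac12\int_0^T\cosh2\sigma t\,dt$. Hence

$$\int_0^T|\phi_\lambda|^2dt\gtrsim\int_0^Te^{2\sigma t}dt\ge T,$$

and $J_\lambda\gtrsim|\lambda|^2$. For $\lambda>0$ we have $\sigma=0$, so also $J_\lambda\lesssim\lambda^2$. With (8) and Theorem 2, this proves part 1.

Let $r\ge3$. Choose $z$ with $z^r=-\lambda$ and $\operatorname{Re}z\ge|z|/2$, and put $s=\psi(z)$. The row vector $w=C(sI-A)^{-1}$ is a left eigenvector of $A-\lambda BC$ with eigenvalue $s$. It satisfies $wv=1/s$ and $|w|\lesssim1/|s|$. Therefore $x(T)=e^{(A-\lambda BC)T}v$ has $|x(T)|\gtrsim|e^{sT}|$.

This state is reached from $v$ by an input of energy $J_\lambda$, so $|x(T)|\lesssim1+\sqrt{J_\lambda}$. It follows that $J_\lambda\gtrsim\exp(T|\lambda|^{1/r})$, which proves part 2. ∎

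For double integrators the lower bound is explicit, and the exponent four cannot be improved.

**Proposition 1.** *Let $\ddot y_i=u_i$. Every solution of Problem 1 satisfies*

$$\rho(L)\ge\frac{\pi^4}{96}(2\varrho-1)^4 .$$

*On the complete graph the minimum of $\rho$ is $\pi^4/96$. On a path with equal weights its infimum lies between two positive absolute multiples of $N^4$.*

*Proof:* Here $\phi_\lambda(t)=\cos(t\sqrt\lambda)$ and $W=T^3/3$. The zeros of $f$ are the simple zeros $\lambda_k=((2k-1)\pi/(2T))^2$, and $WJ_{\lambda_k}=\pi^4(2k-1)^4/96$. The lower bound follows from Lemma 3 and (8). On the complete graph it is attained by the spring law $u_i=\lambda_1(y_c-y_i)$.

On the path, number the agents $0,\dots,m$, where $m=N-1$. Put $u_0=0$ and, for $1\le i\le m$,

$$u_i=\lambda_1\bigl(b_i(y_{i+1}-y_i)+d_i(y_{i-1}-y_i)\bigr),$$

$$b_i=(m-i)(m+i+\tfrac12),\qquad d_i=(m+i)(m-i+\tfrac12).$$

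Note that $b_m=0$. This is the odd part of the Hahn difference operator with both parameters equal to $-1/2$ (Koekoek et al. 2010, Section 9.5).

To find its spectrum, identify the vectors with $y_0=0$ with the odd polynomials in $i$ of degree below $2m$. Since $b_{-i}=d_i$ and $b_i-d_i=-i$, the map $L/\lambda_1$ sends an odd monomial $i^p$ to $p^2i^p$ plus odd terms of lower degree. So $\bar L$ has the eigenvalues $\lambda_1,\dots,\lambda_m$, and $L$ solves Problem 1.

On the same subspace, $L$ is self-adjoint for the weights given by $\mu_1=1$ and $\mu_{i+1}=\mu_ib_i/d_{i+1}$. For $1\le i<m$ we have $1\le b_i/d_{i+1}\le(m-i+1)/(m-i)$, and so $1\le\mu_i\le N/(N-i)$ for $1\le i\le m$. Also $b_i+d_i\le4N(N-i)$, whence $\mu_i(b_i+d_i)^2\le16N^4$. Since $u(t)=\cos(t\sqrt L)\,u(0)$,

$$\sum_iu_i(t)^2\le\sum_{i=1}^m\mu_iu_i(0)^2\le128\,\lambda_1^2N^4\sum_i\bigl(y_i(0)-y_c(0)\bigr)^2 .$$

Integration over $[0,T]$ gives $\rho(L)\le\frac83\pi^4N^4$. ∎
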